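\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of Acceleration for SGD under Strong Growth\\ (via One Energy Inequality)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vaswani, Bach and Schmidt showed that, under the \emph{strong growth condition}, stochastic gradient descent (SGD) with Nesterov acceleration attains accelerated rates on smooth strongly-convex and convex functions. We give a short proof of this result for the same algorithm, parameters and assumptions, with no loss in the constants. The proof has one stochastic ingredient: a momentum step without friction does not increase the expected sum of potential and kinetic energy. An accelerated iteration is a deterministic shrinking of the state followed by such a step, and the rates follow by applying convexity to the shrinking. The same argument gives the bounds with an additive error.
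\end{abstract}

\section{Introduction}

Stochastic gradient methods usually pay for their cheap iterations with a decaying step-size and slow convergence. Models that fit all of their training data can avoid this cost, because their gradient noise vanishes at a solution. The \emph{strong growth condition} (SGC) quantifies this effect by bounding the second moment of the stochastic gradient by a multiple of the squared norm of the true gradient. Under conditions of this type, constant step-size SGD converges at the rates of gradient descent~\cite{polyak,schmidt}. Vaswani, Bach and Schmidt~\cite{vbs} proved that the SGC also permits acceleration. This is their main result, and they obtain it by adapting Nesterov's analysis of accelerated coordinate descent~\cite{nesterov12}.

Several later works revisit this result. Gupta et al.~\cite{gupta} obtain rates of the same order for a scheme with fewer parameters. Hermant et al.~\cite{hermant} remove the auxiliary parameter sequences and give direct Lyapunov proofs. Yu et al.~\cite{yu} derive their methods from a differential equation, and in the strongly-convex case their SHANG++ recursion is that of~\cite{vbs} after relabelling. The proofs in~\cite{hermant,yu} are the most direct ones that we know. Siegel~\cite{siegel} treats stochastic discretizations of damped Hamiltonian dynamics, under a sufficient decrease condition stated in terms of the sampled gradient. Valls et al.~\cite{valls} analyse a dual-averaging variant. Mishkin et al.~\cite{mishkin} use estimating sequences but, as they point out, their argument needs an exact gradient in one of the updates.

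The proofs in~\cite{vbs,hermant,yu} expand a Lyapunov function along the whole iteration and then cancel the resulting terms against one another. In this paper, we replace that calculation by a factorization of the iteration into two maps. The first is deterministic, and reduces an energy by a known factor because of convexity. The second contains all the noise, involves none of the momentum parameters, and does not increase the energy in expectation. We state the rates in Section~\ref{sec:acc}. In Section~\ref{sec:energy}, we describe the factorization and compare it with earlier proofs. The complete argument is in Appendix~\ref{app:proofs} and relies on no outside result.

Our argument builds on classical deterministic ideas. With exact gradients and $\rho=1$, Lemma~\ref{lem:energy} is the three-point inequality for a gradient step~\cite{beck,tseng}. Applying that inequality at a point between the iterate and the minimizer is standard~\cite{tseng,chambolle}. The decrease of mechanical energy along momentum methods has been used in non-convex optimization~\cite{jin,gupta}. Along the iterates, our energy equals the usual Lyapunov function of~\cite{nesterov12,vbs} up to scaling. Our contribution is the form of the three-point inequality with two step-sizes, whose error term is exactly the quantity that the SGC controls, and the reduction of both rates to it.

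\section{Background}

Let $f:\mathbb{R}^d\to\mathbb{R}$ be differentiable with a minimizer $w^*$. We assume that for all $v$ and $w$,
\begin{equation}
\frac{\mu}{2}\|v-w\|^2\;\le\; f(v)-f(w)-\langle\nabla f(w),v-w\rangle\;\le\;\frac{L}{2}\|v-w\|^2 . \label{eq:class}
\end{equation}
The upper bound is $L$-smoothness. The lower bound is convexity when $\mu=0$ and $\mu$ strong-convexity when $\mu>0$.

The algorithm sees stochastic gradients $\nabla f(w,z)$ with $\E_z\nabla f(w,z)=\nabla f(w)$. They satisfy the SGC with constant $\rho$ if, for all $w$,
\begin{equation}
\E_z\|\nabla f(w,z)\|^2\le\rho\,\|\nabla f(w)\|^2 . \label{eq:sgc}
\end{equation}
By Jensen's inequality, $\rho\ge1$ unless $f$ is constant. The noise variables $z_0,z_1,\dots$ are independent copies of $z$, and $\E_k$ denotes expectation given $z_0,\dots,z_{k-1}$. We assume no finite-sum structure.

\section{Accelerated SGD under the SGC}
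\label{sec:acc}

The method of~\cite{vbs} starts from $v_0=w_0$. Writing $g_k=\nabla f(\zeta_k,z_k)$, its updates are
\begin{align}
\zeta_k&=\alpha_kv_k+(1-\alpha_k)w_k, \label{eq:mix}\\
w_{k+1}&=\zeta_k-\eta g_k, \label{eq:w}\\
v_{k+1}&=\beta_kv_k+(1-\beta_k)\zeta_k-\gamma_k\eta g_k. \label{eq:v}
\end{align}
We prove the following two theorems in Appendices~\ref{app:sc} and~\ref{app:c}.

\begin{theorem}[Strongly convex]\label{thm:sc}
Let $f$ be $L$-smooth and $\mu$ strongly-convex, and let the SGC hold with constant $\rho$. Set $\eta=\frac1{\rho L}$, $q=\sqrt{\mu\eta/\rho}$, $a_k=(1-q)^{-k/2}$, $b_k=\sqrt\mu\,a_k$ and
\[
\gamma_k=\frac1{\sqrt{\mu\eta\rho}},\qquad \beta_k=1-q,\qquad
\alpha_k=\frac{\gamma_k\beta_kb_{k+1}^2\eta}{\gamma_k\beta_kb_{k+1}^2\eta+a_k^2}.
\]
Then for all $k\ge0$,
\[
\E f(w_{k+1})-f(w^*)\le\Big(1-\sqrt{\frac{\mu}{\rho^2L}}\Big)^{k+1}\Big[f(w_0)-f(w^*)+\frac\mu2\|w_0-w^*\|^2\Big].
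\]
\end{theorem}

\begin{theorem}[Convex]\label{thm:c}
Let $f$ be $L$-smooth and convex, and let the SGC hold with constant $\rho$. Set $\eta=\frac1{\rho L}$, $\beta_k\equiv1$, $\gamma_0=0$ and, for $k\ge1$,
\[
\gamma_k=\frac{\frac1\rho+\sqrt{\frac1{\rho^2}+4\gamma_{k-1}^2}}{2},\qquad
a_k=\gamma_{k-1}\sqrt{\eta\rho},\qquad
\alpha_k=\frac{\gamma_k\eta}{\gamma_k\eta+a_k^2}.
\]
Then for all $k\ge1$,
\[
\E f(w_{k+1})-f(w^*)\le\frac{2\rho^2L}{(k+1)^2}\,\|w_0-w^*\|^2 .
\]
\end{theorem}

These statements imply Theorems~1 and~2 of~\cite{vbs}, which have $k$ in place of $k+1$ on the right-hand sides. The initial values are those used in the appendix of that paper. The value of $\alpha_0$ is irrelevant, since $v_0=w_0$. In the boundary case $q=1$, the sequences $a_k,b_k$ of Theorem~\ref{thm:sc} are undefined, and our proof applies with the limiting value $\alpha_k=1/2$. Appendix~\ref{app:additive} extends both theorems to the SGC with an additive error.

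\section{Energy inequality}
\label{sec:energy}

Set $M=\rho^2L$. We define the energy of a position $x$ and a velocity $p$, and its linearization at a point $\zeta$, by
\begin{align*}
H(x,p)&=f(x)+\frac M2\|p\|^2,\\
H_\zeta(x,p)&=f(\zeta)+\langle\nabla f(\zeta),x-\zeta\rangle+\frac M2\|p\|^2 .
\end{align*}
The function $H_\zeta$ is convex in $(x,p)$, and $H_\zeta\le H$ when $f$ is convex.

A \emph{frictionless step} moves from $x$ to $x+p$, samples a gradient there, and uses it to correct both the position and the velocity. The following lemma, proved in Appendix~\ref{app:energy}, shows that for convex $f$ such a step does not increase the expected energy.

\begin{lemma}\label{lem:energy}
Let $f$ be $L$-smooth, let the SGC hold with constant $\rho$, and let $\eta=\frac1{\rho L}$. For any $x$ and $p$, with $\zeta=x+p$ and $g=\nabla f(\zeta,z)$,
\[
\E_z\,H\big(\zeta-\eta g,\;p-g/M\big)\le H_\zeta(x,p).
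\]
\end{lemma}

\subsection{From the energy inequality to acceleration}

The idea is easiest to see in the convex case. The updates commute with translations, so we may take $w^*=0$ and $f(w^*)=0$. For $\lambda\in[0,1]$, convexity then gives
\[
H(\lambda x,\sqrt\lambda\,p)\le\lambda H(x,p).
\]
Shrinking the state in this way and then taking a frictionless step reduces the expected energy by the factor $\lambda$. Iteration $k$ does exactly this to the state $(w_k,\alpha_{k-1}v_k)$, with $\lambda=1-\alpha_k$.

Shrinking towards $w^*$ may seem to require knowing $w^*$. However, the algorithm only needs the point at which to sample the gradient. In the original coordinates, this point is
\[
w^*+\lambda(w_k-w^*)+\sqrt\lambda\,\alpha_{k-1}(v_k-w^*).
\]
The unknown $w^*$ cancels when $\lambda+\sqrt\lambda\,\alpha_{k-1}=1$, which is Nesterov's recursion $\alpha_k^2=(1-\alpha_k)\alpha_{k-1}^2$.

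In the strongly-convex case, the state is $(w_k,qv_k)$. It is moved a fraction $q$ of the way towards $(0,q\zeta_k)$, where strong convexity makes the linearized energy non-positive. The frictionless step is unchanged.

\subsection{Relation to earlier proofs}

The proof in~\cite[Appendix B.1]{vbs} expands $\|v_{k+1}-w^*\|^2$, applies the SGC, and eliminates $v_k$ from the inner products. It then applies the SGC again in a descent bound, which it uses to eliminate $\|\nabla f(\zeta_k)\|^2$. The remaining terms are matched through five coupled conditions on the parameters, which require a second lemma. The strongly-convex proof in~\cite[Appendix G.2]{hermant} has simpler parameters, but keeps the expansion of the Lyapunov difference and the substitution in the inner products. The proof of~\cite[Theorem 2.2]{yu} combines a descent lemma, a ten-term expansion, two applications of Young's inequality and a second use of the noise bound.

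Our proof draws on the same inequalities~\eqref{eq:class}, but needs none of these eliminations. Smoothness and the SGC are each used once, in Lemma~\ref{lem:energy}, where we also expand the only square. That calculation does not involve $w^*$, $\mu$, $k$ or the momentum parameters. Once the parameters are written in closed form, each theorem follows from one choice of $(x,p)$ and convexity, with no cross terms left to cancel.

\section{Conclusion}

We derived both accelerated rates of Vaswani, Bach and Schmidt from a single inequality for a frictionless momentum step. The proof separates the roles of the assumptions. Smoothness and strong growth keep the expected energy from increasing, and convexity makes it decay. Any other noise model for which Lemma~\ref{lem:energy} holds therefore yields the same rates.

\appendix

\section{Allowing an additive error}
\label{app:additive}

Vaswani et al.\ also consider the weaker condition
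\begin{equation}
\E_z\|\nabla f(w,z)\|^2\le\rho\,\|\nabla f(w)\|^2+\sigma^2\qquad\text{for all }w. \label{eq:additive}
\end{equation}
The next statement, proved in Appendix~\ref{app:additive-proof}, implies their Theorems~7 and~8.

\begin{theorem}[Additive error]\label{thm:additive}
Suppose that~\eqref{eq:additive} holds in place of the SGC. Then Theorem~\ref{thm:sc} holds with $\sigma^2\sqrt{\eta/(\rho\mu)}$ added to its bound, and Theorem~\ref{thm:c} holds with $k\sigma^2\eta/\rho$ added to its bound.
\end{theorem}

\section{Proofs}
\label{app:proofs}

By translation, we assume that $w^*=0$ and $f(w^*)=0$. Then $0\le f(x)\le H(x,p)$, so all expected energies are well defined. Since $M=\rho^2L$, we have $\eta=\rho/M$ and $L\eta^2=1/M$.

\subsection{Proof of Lemma~\ref{lem:energy}}
\label{app:energy}

\begin{proof}
By smoothness, and by expanding the square,
\begin{align*}
f(\zeta-\eta g)&\le f(\zeta)-\frac\rho M\langle\nabla f(\zeta),g\rangle+\frac1{2M}\|g\|^2,\\
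\frac M2\|p-g/M\|^2&=\frac M2\|p\|^2-\langle g,p\rangle+\frac1{2M}\|g\|^2 .
\end{align*}
We add the two lines and take expectations. Since $\E_zg=\nabla f(\zeta)$ and $-p=x-\zeta$,
\begin{equation}
\E_zH(\zeta-\eta g,\,p-g/M)\le H_\zeta(x,p)+\frac1M\Big(\E_z\|g\|^2-\rho\|\nabla f(\zeta)\|^2\Big). \label{eq:defect}
\end{equation}
The SGC says that the last term is non-positive.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sc}}
\label{app:sc}

\begin{proof}
We have $Mq^2=\mu$, and $q\le1$ because $\mu\le L$ and $\rho\ge1$. Also $\gamma_k\eta=q/\mu=1/(qM)$, so $\gamma_k\beta_kb_{k+1}^2\eta=qa_k^2$ and $\alpha_k=q/(1+q)$. Thus~\eqref{eq:mix} reads $w_k+qv_k=(1+q)\zeta_k$. Take
\[
(x,p)=(1-q)\,(w_k,\,qv_k)+q\,(0,\,q\zeta_k).
\]
Then $x+p=(1-q^2)\zeta_k+q^2\zeta_k=\zeta_k$, and $p-g_k/M=qv_{k+1}$ by~\eqref{eq:v}. Lemma~\ref{lem:energy} and the convexity of $H_{\zeta_k}$ give
\begin{equation}
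\E_kH(w_{k+1},qv_{k+1})\le(1-q)H_{\zeta_k}(w_k,qv_k)+qH_{\zeta_k}(0,q\zeta_k)\le(1-q)H(w_k,qv_k). \label{eq:sc-step}
\end{equation}
The last step uses $H_{\zeta_k}\le H$ and strong convexity, in the form
\[
H_{\zeta_k}(0,q\zeta_k)=f(\zeta_k)+\langle\nabla f(\zeta_k),0-\zeta_k\rangle+\frac\mu2\|\zeta_k\|^2\le f(0)=0 .
\]
Iterating~\eqref{eq:sc-step} yields $\E f(w_{k+1})\le(1-q)^{k+1}H(w_0,qw_0)=(1-q)^{k+1}\big[f(w_0)+\frac\mu2\|w_0\|^2\big]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:c}}
\label{app:c}

\begin{proof}
Let $t_k=\rho\gamma_k$, so that $t_0=0$ and $t_k=\frac12+\sqrt{\frac14+t_{k-1}^2}$. Then $t_1=1$, and for $k\ge1$ we have $t_k\ge\frac{k+1}2$ and $t_k^2=t_k+t_{k-1}^2$. Since $\gamma_k\eta=t_k/M$ and $a_k^2=t_{k-1}^2/M$, we obtain $\alpha_k=1/t_k$. In particular, $1-\alpha_k=\alpha_k^2/\alpha_{k-1}^2$ for $k\ge2$.

For $k\ge1$, take
\[
(x,p)=\big((1-\alpha_k)w_k,\;\alpha_kv_k\big).
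\]
Then $x+p=\zeta_k$ by~\eqref{eq:mix}, and $p-g_k/M=\alpha_kv_{k+1}$ by~\eqref{eq:v}. Lemma~\ref{lem:energy} and the convexity of $f$ give
\begin{equation}
\E_kH(w_{k+1},\alpha_kv_{k+1})\le H(x,p)\le(1-\alpha_k)f(w_k)+\frac M2\alpha_k^2\|v_k\|^2 . \label{eq:c-step}
\end{equation}
For $k=1$, the right-hand side equals $\frac M2\|w_0\|^2$, because $\alpha_1=1$ and $\gamma_0=0$ gives $v_1=w_0$. For $k\ge2$, it equals $(\alpha_k^2/\alpha_{k-1}^2)\,H(w_k,\alpha_{k-1}v_k)$. These factors telescope, so
\[
\E f(w_{k+1})\le\alpha_k^2\,\frac M2\|w_0\|^2\le\frac{2\rho^2L}{(k+1)^2}\|w_0\|^2 . \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:additive}}
\label{app:additive-proof}

\begin{proof}
Under~\eqref{eq:additive}, the last term of~\eqref{eq:defect} is at most $\sigma^2/M$. This amount is therefore added to the bounds in~\eqref{eq:sc-step} and~\eqref{eq:c-step}.

In the strongly-convex case, $\nabla f$ is unbounded, so~\eqref{eq:additive} and Jensen's inequality still give $\rho\ge1$, and hence $q\le1$. The added terms total at most
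\[
\frac{\sigma^2}M\sum_{j\ge0}(1-q)^j=\frac{\sigma^2}{qM}=\sigma^2\sqrt{\frac{\eta}{\rho\mu}} .
\]
In the convex case, there are $k$ added terms, and each is later multiplied only by factors $1-\alpha_j\in[0,1]$. They total at most $k\sigma^2/M=k\sigma^2\eta/\rho$.
\end{proof}

\end{document}
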